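# On the Memory Optimality of the Online Bootstrap for Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online bootstrap attaches standard errors to stochastic gradient descent (SGD) by running $B$ randomly perturbed copies of the algorithm. For independent data there are cheaper methods. We show that for dependent data, perturbed copies are essentially the best possible use of memory. Let the dependence be described by any known graph, and let the records arrive in any order. We propose a signed online bootstrap and prove its validity for smooth losses and for quantile regression. Its relative error is governed by a convex program attached to the graph. The dual of this program gives a matching lower bound for all one-pass algorithms, already for Gaussian means. If a fixed fraction of the records can be paired along edges, the two bounds differ only by the word length. For every graph and every single arrival order, a restarted version is optimal up to a polylogarithmic factor in memory. The critical memory per parameter does not grow with the cluster size under one-way clustering. It is of order $4^k$ under complete $k$-way clustering, and of the order of the degree on expander networks.

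**Keywords:** Bootstrap, Clustered data, Dependency graphs, Memory lower bounds, Minimax optimality, Quantile regression, Stochastic gradient descent, Streaming data

## 1 Introduction

Large data streams seldom consist of independent records. A user returns many times, a transaction involves both a buyer and a seller, and neighbouring sensors share their disturbances. Related records may lie anywhere in the stream. Averaged SGD (Polyak and Juditsky, 1992) still gives a point estimate in one pass. The usual standard errors for such data (Liang and Zeger, 1986; Conley, 1999; Cameron et al., 2011; Kojevnikov et al., 2021), however, require related records to be brought together, and this takes memory.

Fang, Xu and Yang (2017) introduced the online bootstrap, which updates many randomly weighted SGD paths in parallel, and proved its consistency for independent data. Its accuracy in that case is now well studied (Sheshukova et al., 2025; Butyrin et al., 2026), and there are competitors that need only one path (Chen et al., 2020; Lee et al., 2022; Zhu et al., 2023). Extensions to Markov or mixing data (Ramprasad et al., 2023; Liu et al., 2023) assume that dependence fades along the stream. Two questions about scalable inference remain. How much memory does a correct standard error require? Is perturbation a good way to spend that memory?

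The closest earlier work concerns particular structures. Correlated multipliers appear in the dependent wild bootstrap (Shao, 2010). Weights generated from cluster labels are used for streaming means and least squares by Owen and Eckles (2012), Bakshy and Eckles (2013) and Chou (2021). For one-way clusters this amounts to the sketch of Alon et al. (1999). On the side of lower bounds, Hadar et al. (2019) determine the communication needed to estimate the common correlation of independent pairs. We know of no result that determines the memory cost of inference for a general dependence structure.

In this paper we answer both questions for an arbitrary dependency graph $\Gamma$ on $n$ records. The answer is expressed through
$$
\rho(\Gamma,B)=\frac1n\min\Big\{\|K\|_F+\frac{\|K\|_*}{\sqrt B}\;:\;K=K^{\mathsf T},\ K_{ij}=1\text{ if }i=j\text{ or }i\sim j\Big\},\tag{1}
$$
where $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and trace norms. A minimizer tells us how to draw bootstrap weights, and the two terms are then the sampling error and the Monte Carlo error. A solution of the dual program gives two data distributions that have different standard errors but that no algorithm with $B$ bits per parameter can reliably tell apart. Thus the Monte Carlo error of the online bootstrap reflects a limit on all one-pass methods.

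Pairing an estimator with a hardest two-point problem follows Donoho and Liu (1991). The conclusion is similar in spirit to the universality of linear sketches in other streaming problems (Li et al., 2014; Andoni et al., 2018).

Section 2 describes the procedure. Section 3 establishes its validity and optimality. Section 4 evaluates (1) for common dependence structures, and Section 5 discusses the limits of the results. Proofs are in the Appendix.

## 2 The proposed resampling procedure

Let $\theta_0\in\mathbb R^p$ minimize $L(\theta)=\mathbb E\,l(\theta;Z)$. Let $g(\theta;Z)$ be a gradient or subgradient of the loss, with $\mathbb E\,g(\theta;Z)=\nabla L(\theta)$. The records $Z_1,\dots,Z_n$ are each distributed as $Z$ and are numbered in order of arrival. The order is arbitrary but does not depend on their values.

We are given a *dependency graph* $\Gamma$: two disjoint sets of records are independent whenever no edge joins them. Write $i\sim j$ for an edge, $d$ for one plus the maximum degree, and $\bar d$ for one plus the average degree. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

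Let $\Pi$ be the projection on a compact convex set $\Theta$, and let $\gamma_i=\gamma i^{-\alpha}$ with $\gamma>0$ and $\alpha\in(1/2,1)$. For a weight vector $W$ and a fixed starting point in $\Theta$, define
$$
\widehat\theta^{\,W}_i=\Pi\big\{\widehat\theta^{\,W}_{i-1}-\gamma_iW_i\,g(\widehat\theta^{\,W}_{i-1};Z_i)\big\}.\tag{2}
$$
The choice $W\equiv1$ gives the SGD path $\widehat\theta_i$ and the estimator $\bar\theta_n=n^{-1}\sum_{i=1}^n\widehat\theta_{i-1}$.

A *design* is a pair of positive semidefinite $n\times n$ matrices $K^\pm$ such that $K=K^+-K^-$ equals one on the diagonal and on every edge. Its *cost* and its *height* are
$$
\mathrm{cost}_B=\frac1n\Big\{\|K\|_F+\frac{\operatorname{tr}(K^++K^-)}{\sqrt B}\Big\},\qquad \omega=\max_i\,(K^+_{ii}+K^-_{ii})\ge1 .
$$
The smallest possible cost is $\rho(\Gamma,B)$. Given a design with $K^\pm=U^\pm(U^\pm)^{\mathsf T}$, the procedure has three steps.

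1. For $b=1,\dots,B$ and each sign, let $\xi^{\pm,b}=U^\pm\eta^{\pm,b}$, where all entries of the vectors $\eta^{\pm,b}$ are independent random signs. Put $A=\max(1,\max_{i,b,\pm}|\xi_i^{\pm,b}|)$ and $W^{\pm,b}=1+\xi^{\pm,b}/(2A)$.

2. Run (2) for each $W=W^{\pm,b}$, and form the replicate
$$
\Delta^{\pm,b}=\frac{2A}{n}\sum_{i=1}^nW_i\big(\widehat\theta^{\,W}_{i-1}-\bar\theta_n\big).\tag{3}
$$

3. For a unit vector $a$, estimate the variance of $a^{\mathsf T}\bar\theta_n$ by
$$
\widehat\sigma^2=\frac1B\sum_{b=1}^B\big\{(a^{\mathsf T}\Delta^{+,b})^2-(a^{\mathsf T}\Delta^{-,b})^2\big\}.\tag{4}
$$

The confidence interval is $a^{\mathsf T}\bar\theta_n\pm z\widehat\sigma$, where $z$ is a normal quantile and $\widehat\sigma=\max(\widehat\sigma^2,0)^{1/2}$. The procedure makes one pass, stores $O(pB)$ data-dependent numbers, and uses no Hessian or density estimate. Weights are attached to the labels of the records, so the order need not be known.

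Besides correlating the weights, we have made two changes to the scheme of Fang, Xu and Yang. First, (3) weights the iterates as well as the gradients. This is suggested by their reading of $W_i$ as the number of copies of $Z_i$, and it removes any need for the weights to average out locally. Second, (4) is a difference of two bootstrap variances. Section 4 shows that the negative part cannot in general be omitted.

## 3 Theoretical Results

In Sections 3.1–3.3, the law of $Z$, the dimension, $\Theta$, $\gamma$ and $\alpha$ are fixed. Constants may depend on them, but not on the graph, the joint law, the order or the weights. We write $X\prec Y$ if $\mathbb P(X>n^\epsilon Y)\le C_{\epsilon,q}n^{-q}$ for all $\epsilon,q>0$. Define
$$
\psi_i=-S^{-1}g(\theta_0;Z_i),\qquad r_n(\mu)=(\gamma_nd)^\mu+\frac1n\sqrt{d/\gamma_n},
$$
where $S$ is the matrix in (A1) below.

### 3.1 Model Setting 1

The first setting covers smooth losses.

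**(A1)** $L$ is convex and differentiable, $\theta_0$ is interior to $\Theta$, and $\|\nabla L(\theta)-S(\theta-\theta_0)\|\le C\|\theta-\theta_0\|^2$ on $\Theta$ for a positive definite $S$.

**(A2)** $\sup_\Theta\|g(\theta;Z)\|\le F(Z)$, where $F(Z)$ has moments of all orders.

**(A3)** $\|g(\theta;Z)-g(\theta';Z)\|\le F(Z)\|\theta-\theta'\|$ on $\Theta$.

**Lemma 1.** *Under (A1)–(A3), uniformly over deterministic $W\in[1/2,3/2]^n$, we have*
$$
\Big\|\frac1n\sum_{i=1}^nW_i\big(\widehat\theta^{\,W}_{i-1}-\theta_0-\psi_i\big)\Big\|\prec r_n(\mu)\tag{5}
$$
*with $\mu=1$.*

**Example 1** (Linear and logistic regression). The assumptions hold if $(X,Y)$ has all moments, $\mathbb E XX^{\mathsf T}$ is positive definite, and $\theta_0$ is interior to $\Theta$. The model may be misspecified.

### 3.2 Model Setting 2

The second setting allows discontinuous gradients. Let $O(\theta,\delta;Z)$ be the supremum of $\|g(\theta';Z)-g(\theta;Z)\|$ over $\theta'\in\Theta$ with $\|\theta'-\theta\|\le\delta$, assumed measurable. We replace (A3) by a weaker condition.

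**(B1)** $\mathbb E\,O(\theta,\delta;Z)^q\le C_q\delta$ for all $q\ge1$, $\theta\in\Theta$ and $\delta>0$.

**Lemma 2.** *Under (A1), (A2) and (B1), the bound (5) holds with $\mu=2/3$.*

**Example 2** (Quantile regression). Here $g=\{1(Y<X^{\mathsf T}\theta)-\tau\}X$, so that $O\le\|X\|\,1(|Y-X^{\mathsf T}\theta|\le\delta\|X\|)$. Suppose that $X$ has all moments and that the conditional density of $Y$ is uniformly bounded and uniformly Lipschitz. Then the assumptions hold whenever $S$ is positive definite and $\theta_0$ is interior to $\Theta$.

### 3.3 Asymptotic properties

Let $\Sigma$ be the $n\times n$ covariance matrix of $(a^{\mathsf T}\psi_i)_{i\le n}$, and set
$$
\sigma^2=\frac{\mathbf 1^{\mathsf T}\Sigma\mathbf 1}{n^2}>0,\qquad \kappa=\frac{\|\Sigma\|}{n\sigma^2}\ge1,\qquad \operatorname{err}(\widehat\sigma^2)=\min\Big\{1,\Big|\frac{\widehat\sigma^2}{\sigma^2}-1\Big|\Big\}.
$$
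The number $\kappa$ is bounded if, for example, the covariances are nonnegative and have comparable row sums. This allows both weak and strong dependence.

**Theorem 1.** *In either model setting, let $r_n=r_n(\mu)$ and $1\le B\le n$. For every graph, order and design, the following hold.*

*(i) For every $\epsilon>0$,*
$$
\mathbb E\operatorname{err}(\widehat\sigma^2)\le5\kappa\,\mathrm{cost}_B+C_\epsilon\sqrt\kappa\;n^\epsilon\,\omega\,r_n/\sigma .\tag{6}
$$

*(ii) If the right side of (6) tends to zero for some $\epsilon>0$, then*
$$
\sup_x\big|\mathbb P\{a^{\mathsf T}(\bar\theta_n-\theta_0)\le x\widehat\sigma\}-\Phi(x)\big|\to0 .
$$

For instance, take strongly correlated clusters of size $d=n^\beta$, with $\sigma^2\asymp d/n$ and bounded $\kappa$ and $\omega$. The last term of (6) vanishes if $\alpha>(1+\beta)/2$ in Setting 1, and if $\alpha>(3+\beta)/4$ in Setting 2. Hence every $\beta<1$ is allowed, however the clusters are interleaved.

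For a general graph, the height can be controlled at little cost.

**Lemma 3.** *For every $\Gamma$ and $B$ there is a design with $\mathrm{cost}_B\le3\rho(\Gamma,B)$ and $\omega\le2\sqrt d$.*

**Corollary 1.** *Suppose that $\kappa$ is bounded, $\operatorname{Var}(a^{\mathsf T}\psi_1)>0$ and $\alpha\mu>1/2$. There is $\delta=\delta(\alpha,\mu)>0$ such that, whenever $d,B\le n^\delta$, the design of Lemma 3 gives $\mathbb E\operatorname{err}(\widehat\sigma^2)\le C\rho(\Gamma,B)$ in every order.*

### 3.4 Optimality

An *$M$-bit one-pass algorithm* has a state in $\{0,1\}^M$. On each arrival it replaces the state by any measurable function of the state, the record, its label and the time. Its output is a function of the final state. It has free access to the graph, to the arrival order $\pi$, and to an unlimited random string independent of the data. Only data-dependent memory is charged.

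We compare all such algorithms on the simplest instance of Setting 1, namely $l(\theta;Z)=\|Z-\theta\|^2/2$. Let $\mathcal G$ be the class of laws under which the $p$ coordinate sequences are independent and the $j$th is $\mathcal N(\theta_{0j}\mathbf 1,\Sigma_j)$. Here $|\theta_{0j}|\le1$, and $\Sigma_j$ has unit diagonal, vanishes at distinct nonadjacent pairs, and has $\kappa\le2$. With $\sigma_j^2=\mathbf 1^{\mathsf T}\Sigma_j\mathbf 1/n^2$, the minimax risk is
$$
\mathcal R_\pi(\Gamma,M)=\inf_{\text{algorithms}}\ \sup_{\mathcal G}\ \max_{j\le p}\ \mathbb E\operatorname{err}(\widehat\sigma_j^2).
$$
For this loss, the recursion (2) with learning rate $1/\sum_{j\le i}W_j$ and no projection is a weighted running mean. The online bootstrap then reduces to using in (4) the exact replicates
$$
\frac1n\sum_{i=1}^n\xi_i^{\pm,b}(Z_i-\bar Z).\tag{7}
$$

Let $n\ge2$ and $\ell=\lceil\log_2n\rceil$. Let $f$ be the largest fraction of the records that can be covered by disjoint edges. Every regular graph of positive degree has $f\ge1/2$, and clusters of size at least two give $f\ge2/3$.

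**Theorem 2.** *There is an absolute constant $C$ such that, for every graph, every $p$ and every $M\ge Cp\ell$,*
$$
\frac f{162}\,\rho\Big(\Gamma,\frac Mp\Big)\le\frac1{n!}\sum_\pi\mathcal R_\pi(\Gamma,M)\le\max_\pi\mathcal R_\pi(\Gamma,M)\le C\rho\Big(\Gamma,\frac M{Cp\ell}\Big).
$$
*The upper bound is attained by the signed online bootstrap, without knowledge of the order.*

There is no restriction on the degree. An interval whose length is asymptotic to the oracle length $2z\sigma_j$ yields a consistent variance estimate. So when $f$ is bounded away from zero, such intervals can exist in all orders only if $\rho(\Gamma,M/p)\to0$.

A favourable order can help, because memory can be reused once a group of related records has passed. The next theorem measures this gain. For a symmetric set $E$ of index pairs, put
$$
\nu(E,B)=\min\{\|K\|_F+B^{-1/2}\|K\|_*:\ K=K^{\mathsf T},\ K=1\text{ on }E\}.
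$$
Halve the stream repeatedly until single records remain. The intervals that get split lie on $\ell$ levels. For each such interval $I$, let $E_I$ be the set of edges that join its two halves, and define
$$
\rho_\pi(\Gamma,B)=\frac1n\Big\{\sum_I\nu(E_I,B)^2\Big\}^{1/2}.
$$

**Theorem 3.** *Let $p=1$. There is an absolute constant $C$ such that, for every graph, every order and every $M\ge C\ell^2$,*
$$
\frac1{27}\,\rho_\pi(\Gamma,M\ell^3)\le\mathcal R_\pi(\Gamma,M)\le C\rho_\pi\Big(\Gamma,\frac M{C\ell^2}\Big).
$$
*The upper bound is attained by signed bootstraps restarted on the intervals $I$.*

As an illustration, let $n$ be a power of two and let $\Gamma$ consist of $n/2$ disjoint edges. If partners arrive consecutively, then $\rho_\pi\asymp n^{-1/2}$ for every $B$. If they arrive in different halves of the stream, then $\rho_\pi=n^{-1/2}+B^{-1/2}$.

## 4 Explicit rates

Every feasible $K$ in (1) has $\|K\|_F^2\ge n\bar d$ and trace $n$. The adjacency matrix plus the identity is feasible, and $\|K\|_*\le\sqrt n\|K\|_F$. Therefore
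$$
\sqrt{\bar d/n}+B^{-1/2}\le\rho(\Gamma,B)\le\sqrt{\bar d/n}+\sqrt{\bar d/B}.\tag{8}
$$

A second lower bound comes from a test matrix. Let $D$ be symmetric and supported on the diagonal and the edges. Suppose that $D\mathbf 1=x\mathbf 1$ with $x>0$, and that $D$ has norm at most $y$ on $\mathbf 1^\perp$. Every feasible $K$ satisfies
$$
xn=\operatorname{tr}(KD)\le x\|K\|_F+y\|K\|_*,\qquad\text{so that}\qquad\rho(\Gamma,B)\ge\min\Big\{1,\frac x{y\sqrt B}\Big\}.\tag{9}
$$

**One-way clusters.** Give each cluster one random sign and take $K^-=0$. Then $\omega=1$, and the lower bound in (8) is attained exactly.

**Spatial dependence.** Let the records have arbitrary locations $s_i\in\mathbb R^k$, with $i\sim j$ when $\|s_i-s_j\|_\infty\le h$. Use the flat-top kernel of Politis and Romano (1995),
$$
K_{ij}=\prod_{m=1}^k\phi(s_{im}-s_{jm}),\qquad\phi(u)=2\Big(1-\frac{|u|}{2h}\Big)_+-\Big(1-\frac{|u|}h\Big)_+ .
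$$
Triangular kernels are positive semidefinite, so expanding the product gives a design with $\omega=3^k$. Partitioning space into cubes of side $h$ and applying the Cauchy–Schwarz inequality gives $\|K\|_F^2\le5^kn\bar d$. The lower bound in (8) is thus attained up to a factor depending only on $k$.

**Multiway clusters.** Let each record have $k$ labels, with $i\sim j$ when they share at least one. For a nonempty set $T$ of label positions, let $K_T$ indicate agreement on $T$. Inclusion–exclusion, as in Cameron et al. (2011), gives the design
$$
K^+=\sum_{|T|\text{ odd}}K_T,\qquad K^-=\sum_{|T|\text{ even}}K_T .
$$
It has $\omega=2^k-1$ and cost $\sqrt{\bar d/n}+(2^k-1)/\sqrt B$.

The exponential factor is unavoidable. For the complete array $\{1,\dots,m\}^k$ with $m\ge2$, take
$$
D=\frac{2^k}n\mathbf 1\mathbf 1^{\mathsf T}-\Big(\frac2m\mathbf 1_m\mathbf 1_m^{\mathsf T}-\mathrm{Id}\Big)^{\otimes k}.
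$$
This matrix vanishes when all labels differ, and the tensor power is orthogonal. Hence (9) applies with $x=2^k-1$ and $y=1$.

**Expander networks.** Let $\Gamma$ be regular of positive degree, with adjacency matrix of norm at most $3\sqrt{d-1}$ on $\mathbf 1^\perp$. Taking this matrix as $D$ in (9) shows that the upper bound in (8), truncated at one, is sharp up to a constant.

Table 1 collects the results. The last column assumes that $\bar d/n\to0$ and that $f$ is bounded away from zero. By Theorem 2, its conditions are necessary for consistency over $\mathcal G$ in all orders. They are sufficient once $M$ is replaced by $M/\ell$.

**Table 1.** Optimal error and memory.

| Dependence | Order of $\rho$, truncated at one | Memory condition |
|---|---|---|
| One-way clusters | $\sqrt{\bar d/n}+1/\sqrt B$ | $M/p\to\infty$ |
| Spatial, fixed dimension | $\sqrt{\bar d/n}+1/\sqrt B$ | $M/p\to\infty$ |
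| Complete $k$-way array | $\sqrt{d/n}+2^k/\sqrt B$ | $M/(4^kp)\to\infty$ |
| Expander | $\sqrt{d/n}+\sqrt{d/B}$ | $M/(dp)\to\infty$ |

If $K^-=0$, then $\|K\|_*=n$, and (9) shows that the cost is at least $1-y/x$ for every $B$. For two-way arrays this equals $2/3$. This explains the signs in (4), and it agrees with the obstruction to resampling crossed arrays found by McCullagh (2000).

## 5 Discussion

One convex program describes both the accuracy of the signed online bootstrap and the accuracy available to any one-pass method. For dependent data, the perturbed paths of Fang, Xu and Yang therefore cannot in general be replaced by a much smaller summary.

The results have the following limits.

- The graph must be known, and data-independent quantities are not charged to memory. For a fixed number of cluster labels this is harmless. The $\xi_i$ are then bounded and the variance calculation uses only four-wise independence, so short hash seeds suffice. For an unstructured graph, computing and storing the optimal design may be expensive.
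- The two-sided bit counts are proved for Gaussian means, and logarithmic gaps remain. For general losses the upper bound is in real arithmetic and fixed dimension, with the degree restrictions of Section 3.3.
- In Setting 2 we need $\alpha>3/4$. We do not claim that this is necessary.
- The hard distribution in Theorem 2 depends on the order.
- The lower bounds concern standard errors and intervals of oracle length. They do not exclude longer valid intervals.

## Appendix

We first state three standard facts. Below, $\mathcal I$ denotes mutual information in nats.

**Proposition 1.** *In (i) and (ii), let each $X_i$ be a centred real function of $Z_i$.*

*(i) For $q\ge2$ and every index set $I$,*
$$
\Big\|\sum_{i\in I}X_i\Big\|_{L^q}\le C_q\Big\{\sqrt{d|I|}\,\max_i\|X_i\|_{L^2}+d\,n^{1/q}\max_i\|X_i\|_{L^q}\Big\}.
$$

*(ii) If $s^2=\operatorname{Var}(\sum X_i)>0$, the Wasserstein distance between $\sum X_i/s$ and $\mathcal N(0,1)$ is at most*
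$$
C\Big\{d^2s^{-3}\sum\mathbb E|X_i|^3+d^{3/2}s^{-2}\Big(\sum\mathbb EX_i^4\Big)^{1/2}\Big\}.
$$

*(iii) Let $X,X'$ be jointly Gaussian vectors, each standard, with $\|\operatorname{Cov}(X,X')\|\le r\le1$. If $Q$ takes finitely many values and $Q-X-X'$ is a Markov chain, then $\mathcal I(Q;X')\le r^2\,\mathcal I(Q;X)$.*

For (i), colour $\Gamma$ with $d$ colours as in Janson (2004), apply Rosenthal's inequality to each colour class, and add. Part (ii) is in Ross (2011, Section 3.2).

When the cross-covariance is $r\,\mathrm{Id}$, part (iii) is the decay of relative entropy along the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5), applied to the law of $X$ given $Q$. A channel with general cross-covariance $R$ is this channel followed by one with cross-covariance $R/r$. The general case therefore follows by data processing.

**Proof of Lemmas 1 and 2.** Take $\theta_0=0$ and $n$ large. We may assume $\gamma_nd\le1$, since otherwise (5) is trivial. Write
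$$
v_i=\widehat\theta_i^{\,W},\quad g_i(v)=g(v;Z_i),\quad O_i(v,\delta)=O(v,\delta;Z_i),\quad\zeta_i(v)=W_i\{g_i(v)-\nabla L(v)\}.
$$
Condition (B1) holds in both settings and makes $\nabla L$ Lipschitz. By (A1), $v^{\mathsf T}\nabla L(v)\ge c\|v\|^2$ near zero. Convexity and compactness extend this inequality to $\Theta$, with a smaller $c$.

*Step 1: uniform bounds.* The following hold simultaneously over intervals $I=(t,t']$, numbers $b\ge\max(|I|,d)$ and $\delta\ge0$, and points $v\in\Theta$:
$$
\max_iF(Z_i)\prec1,\qquad\sum_{I}O_i(v,\delta)\prec b\delta+d,\qquad\Big\|\sum_I\gamma_i\zeta_i(v)\Big\|\prec\gamma_{t+1}\sqrt{db}.\tag{A.1}
$$
Likewise, simultaneously over $\delta\ge n^{-2}$ and $\|v-v'\|\le\delta$,
$$
\Big\|\sum_I\{\zeta_i(v)-\zeta_i(v')\}\Big\|\prec\begin{cases}\sqrt{db}\,\delta&\text{in Setting 1},\\ \sqrt{db\delta}+d&\text{in Setting 2}.\end{cases}\tag{A.2}
$$

For fixed arguments, these bounds follow from (A2), Proposition 1(i) with large $q$, and Markov's inequality. In particular, $\sum_IO_i$ has mean at most $Cb\delta$ and deviation $\prec\sqrt{db\delta}+d$. A union bound covers all intervals, all points of an $n^{-4}$-net of $\Theta$, and all radii $2^kn^{-4}$ up to twice the diameter.

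If $\tilde v$ is the net point nearest to $v$, then $O_i(v,\delta)\le2O_i(\tilde v,\delta+n^{-4})$. This extends the oscillation bound to all arguments. In the remaining sums, replacing $v$ by $\tilde v$ costs $\prec d$ by the oscillation bound. In Setting 1 it costs $\prec n^{-3}$ by (A3). This proves (A.1) and (A.2).

*Step 2: size of the iterates.* We show that, simultaneously for $1\le t\le n$,
$$
\|v_t\|\prec\sqrt{\gamma_td}.\tag{A.3}
$$
Fix a small $\epsilon>0$, and put $\Lambda=n^\epsilon$ and $h=\Lambda^{-3}$. Work on the event where (A.1) holds with factor $\Lambda$. Let $t_0$ be the first $t$ with $\gamma_td\le h$. Then $t_0\to\infty$, and compactness gives $\|v_t\|\le C\sqrt{\gamma_td/h}$ for $t\le t_0$.

For $t\ge t_0$ put
$$
b=\lceil h/\gamma_t\rceil,\quad u=\gamma_t\sqrt{db},\quad v=v_t,\quad\delta=\max_{t\le i\le\min(t+b,n)}\|v_i-v\| .
$$
Then $b\ge d$, $h\le\gamma_tb\le2h$, $b/t=o(h)$, and $\gamma_td\le u\le\sqrt{2h\gamma_td}$.

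Choose $c_0>0$ so that $\Theta$ contains the ball of radius $2c_0$ about zero. The steps in the block have total length at most $3\Lambda h$. If $\|v\|\ge c_0$, this gives $\delta\le C\Lambda h\|v\|$. If $\|v\|<c_0$, no projection occurs in the block. Freezing the gradients at $v$ and using (A.1) then gives $\delta\le Ch\|v\|+C\Lambda(h\delta+u)$. In both cases,
$$
\delta\le C\Lambda(h\|v\|+u).\tag{A.4}
$$

We claim that, if $t+b\le n$,
$$
\|v_{t+b}\|\le(1-ch)\|v\|+C\Lambda u.\tag{A.5}
$$
Let $C_1$ be a large constant. If $\|v\|\le C_1\Lambda u$, the claim follows from (A.4). Otherwise, put $m_i=\sum_{t<j\le i}\gamma_j\zeta_j(v)$ and $y_i=v_i+m_i$. Since $\|m_i\|\le\Lambda u\to0$, the point $-m_i$ lies in $\Theta$, and projection does not increase the distance to it. Hence
$$
\|y_i\|\le\|y_{i-1}-\gamma_iW_i\nabla L(v)\|+\gamma_iW_iO_i(v,\delta).
$$
By (A.4), $\|y_{i-1}-v\|\le C(\Lambda h+1/C_1)\|v\|$. For large $C_1$ we therefore have $y_{i-1}^{\mathsf T}\nabla L(v)\ge c\|v\|^2$ and $\|y_{i-1}\|\le2\|v\|$. Expanding the square shows that the first term on the right is at most $\|y_{i-1}\|-c\gamma_i\|v\|$. Summing over the block gives
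$$
\|v_{t+b}\|\le(1-ch)\|v\|+C\Lambda(h\delta+u).
$$
Now (A.5) follows from (A.4), because $\Lambda^2h\to0$.

Let $x_t=\|v_t\|/\sqrt{\gamma_td}$. Since $\gamma_t/\gamma_{t+b}=1+o(h)$, inequality (A.5) gives $x_{t+b}\le(1-ch/2)x_t+C\Lambda\sqrt h$. By induction from $t_0$, we have $x_t\le C\Lambda/\sqrt h$ at the ends of successive blocks. By (A.4) the same holds inside the blocks. Since $\epsilon$ is arbitrary, (A.3) follows.

*Step 3: the state-dependent noise.* Fix $\epsilon>0$ again, and let $m$ be the first power of two with $\gamma_md\le n^{-\epsilon}$. By (A.1) and (A.3), no projection occurs after time $m$, outside an event of probability $O(n^{-q})$ for every $q$.

Consider an epoch $(T,\min(2T,n)]$, where $T\ge m$ is a power of two. Suppose that $d\le b\le2/\gamma_T$ and $T\le t\le i\le\min(t+b,n)$. Freezing the gradients at zero and using (A.1) and (A.3) gives
$$
\|v_i-v_t\|\prec\gamma_T\sqrt{db}+\gamma_T\big(b\sqrt{\gamma_Td}+d\big)\prec\delta_b,\qquad\delta_b:=\gamma_T\sqrt{db}.\tag{A.6}
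$$

Let $b_1$ be $1/\gamma_T$ rounded up to a power of two. Let $b_0$ be $d$ in Setting 1 and $d(\gamma_Td)^{-2/3}$ in Setting 2, rounded up in the same way. Then $d\le b_0\le b_1\le T$. For a power of two $b$, write $v_i^{[b]}=v_{b\lfloor(i-1)/b\rfloor}$. Summing over powers of two,
$$
\begin{aligned}\zeta_i(v_{i-1})-\zeta_i(0)={}&\{\zeta_i(v_{i-1})-\zeta_i(v_i^{[b_0]})\}+\sum_{b_0\le b<b_1}\{\zeta_i(v_i^{[b]})-\zeta_i(v_i^{[2b]})\}\\&+\{\zeta_i(v_i^{[b_1]})-\zeta_i(0)\}.\end{aligned}
$$

By (A.6) and the oscillation bounds, the sum of the first bracket over the epoch is $\prec T\delta_{b_0}$ in Setting 1 and $\prec T(\delta_{b_0}+d/b_0)$ in Setting 2.

In every other bracket, the two arguments are constant on blocks of length $b$, with $b=b_1$ for the last one. They differ by $\prec\delta_b$, by (A.6) or (A.3). The bound (A.2) is uniform, so it applies to these random arguments. There are at most $T/b$ blocks. The sum over the epoch is therefore $\prec T\sqrt{d/b}\,\delta_b$ in Setting 1 and $\prec T(\sqrt{d\delta_b/b}+d/b)$ in Setting 2.

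By the choice of $b_0$, each of these $O(\log n)$ bounds is at most $CT(\gamma_Td)^\mu$. Adding over the epochs, we obtain
$$
\Big\|\sum_{m<i\le n}\{\zeta_i(v_{i-1})-\zeta_i(0)\}\Big\|\prec n(\gamma_nd)^\mu.\tag{A.7}
$$

*Step 4: averaging.* For $i>m$, the recursion reads
$$
W_iS(v_{i-1}-\psi_i)=\frac{v_{i-1}-v_i}{\gamma_i}-W_i\{\nabla L(v_{i-1})-Sv_{i-1}\}-\{\zeta_i(v_{i-1})-\zeta_i(0)\}.
$$
Sum over $m<i\le n$. By summation by parts and (A.3), the first term contributes $\prec\sqrt{d/\gamma_n}$. By (A1) and (A.3), the second contributes $\prec n\gamma_nd$. The third is bounded by (A.7).

Finally, $\gamma_id\ge n^{-\epsilon}/2$ for $i\le m$. The omitted initial terms thus contribute $\prec\min(m,n)\le Cn^{1+\epsilon}\gamma_nd$. Since $\epsilon$ is arbitrary, (5) follows. $\square$

**Proof of Theorem 1.** (i) Put $Y_i=a^{\mathsf T}\psi_i$, $e=\mathbf 1/\sqrt n$ and $H=\mathrm{Id}-ee^{\mathsf T}$. Let $\widetilde\sigma^2$ be (4) with $a^{\mathsf T}\Delta^{\pm,b}$ replaced by $T^{\pm,b}=n^{-1}(\xi^{\pm,b})^{\mathsf T}HY$. Let $\mathbb E^*$ denote expectation given the data. Then $n^2\mathbb E^*\widetilde\sigma^2=Y^{\mathsf T}HKHY$.

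The fourth moment of a linear combination of independent signs is at most three times its squared variance. Consequently,
$$
n^2\,\mathbb E|\widetilde\sigma^2-\mathbb E^*\widetilde\sigma^2|\le\sqrt{2/B}\;\mathbb E\,Y^{\mathsf T}H(K^++K^-)HY\le\sqrt{2/B}\,\|\Sigma\|\operatorname{tr}(K^++K^-).
$$
The effect of centring is
$$
Y^{\mathsf T}HKHY-Y^{\mathsf T}KY=-2(e^{\mathsf T}Y)(e^{\mathsf T}KY)+(e^{\mathsf T}Y)^2e^{\mathsf T}Ke,
$$
and its expected absolute value is at most $3\|\Sigma\|\|K\|_F$.

Since $K=1$ on the support of $\Sigma$, we have $\mathbb EY^{\mathsf T}KY=n^2\sigma^2$. Moreover,
$$
\operatorname{Var}(Y^{\mathsf T}KY)=2\operatorname{tr}(K\Sigma K\Sigma)+\sum_{i,j,k,l}K_{ij}K_{kl}\operatorname{cum}(Y_i,Y_j,Y_k,Y_l).
$$
The trace is at most $\|\Sigma\|^2\|K\|_F^2$. A cumulant vanishes unless its indices form a connected set in $\Gamma$. There are at most $Cnd^3$ such quadruples, and $|K_{ij}|\le\omega$. Combining these estimates,
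$$
\mathbb E|\widetilde\sigma^2/\sigma^2-1|\le5\kappa\,\mathrm{cost}_B+C\omega(d/n)^{3/2}/\sigma^2.\tag{A.8}
$$
The last term is absent when $Y$ is Gaussian.

We may assume that $n^\epsilon\omega r_n/\sigma\le1$, since otherwise (6) is trivial. We also have
$$
r_n\ge(d/n)^{2/3}.\tag{A.9}
$$
This is clear if $\gamma_nd>1$. Otherwise $r_n\ge(\gamma_nd)^{1/3}(n^{-1}\sqrt{d/\gamma_n})^{2/3}$, which is the stated bound. So the last term of (A.8) is at most $C\omega r_n/\sigma$.

Hoeffding's inequality gives $A\prec\sqrt\omega$. The weights lie in $[1/2,3/2]$ and are independent of the data. Apply (5) conditionally to each of the $2B$ weight vectors, and also to $W\equiv1$. Since $\sum_i(Y_i-\bar Y)=0$, we get
$$
\max_{\pm,b}|a^{\mathsf T}\Delta^{\pm,b}-T^{\pm,b}|\le\tau:=n^\epsilon\sqrt\omega\,r_n
$$
outside an event of probability $O(n^{-1})$. Also $\mathbb E|T^{\pm,b}|\le\sigma\sqrt{\kappa\omega}$. Passing from $\widetilde\sigma^2$ to $\widehat\sigma^2$ thus increases the expected error by at most
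$$
4\sqrt{\kappa\omega}\,\tau/\sigma+2\tau^2/\sigma^2+O(n^{-1}).
$$
Since $\sigma\le C$ and $r_n\ge n^{-2/3}$, this proves (6).

(ii) The hypothesis implies $n^\epsilon r_n/\sigma\to0$. By Proposition 1(ii) and (A.9), the Wasserstein distance of $\bar Y/\sigma$ from normality is at most $C\{(r_n/\sigma)^3+(r_n/\sigma)^2\}$. The claim follows from (5), part (i) and Slutsky's lemma. $\square$

**Proof of Lemma 3.** Let $K$ attain (1), and let $K^\pm$ be its positive and negative parts. Put $J=\{i:K^+_{ii}+K^-_{ii}>\sqrt d\}$. Then $|J|\le\|K\|_*/\sqrt d$ and $|J|\le\|K\|_F^2/d$.

Let $P$ be the coordinate projection on the complement of $J$. Let $G$ be the indicator matrix of the equal or adjacent pairs that have an index in $J$. It has rank at most $2|J|$ and at most $2d|J|$ nonzero entries. Therefore
$$
\|G\|_F\le\sqrt2\|K\|_F,\qquad\|G\|_*\le2\sqrt d\,|J|\le2\|K\|_* .
$$
Its positive and negative parts satisfy $G^+_{ii}+G^-_{ii}\le\{(G^2)_{ii}\}^{1/2}\le\sqrt d$. The pair $PK^\pm P+G^\pm$ is a design with the stated properties. $\square$

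**Proof of Corollary 1.** We have $\sigma^2\ge\operatorname{Var}(Y_1)/(\kappa n)$. The last term of (6) is therefore at most
$$
Cn^\epsilon\big\{d^{1/2+\mu}n^{1/2-\alpha\mu}+d\,n^{(\alpha-1)/2}\big\}.
$$
For small $\epsilon$ and $\delta$ this is $O(n^{-\delta/2})$. By (8), $\rho(\Gamma,B)\ge B^{-1/2}\ge n^{-\delta/2}$. $\square$

The lower bounds use two further lemmas. For disjoint index sets $J,J'$, the *cut* of a symmetric matrix keeps its blocks $J\times J'$ and $J'\times J$ and sets the rest to zero. Cutting is a compression followed by the map $D\mapsto(D-VDV)/2$, where $V$ is a diagonal sign matrix. So it does not increase the Frobenius, trace or operator norm.

**Lemma 4.** *For every $E$ and $B\ge1$ there are symmetric matrices $D',D''$ with $\|D'\|_F\le1$ and $\|D''\|\le B^{-1/2}$, such that $D=D'+D''$ is supported on $E$ and $\mathbf 1^{\mathsf T}D\mathbf 1=\nu(E,B)$.*

*Proof.* In the norm $\|\cdot\|_F+B^{-1/2}\|\cdot\|_*$, the number $\nu(E,B)$ is the distance from $\mathbf 1\mathbf 1^{\mathsf T}$ to the symmetric matrices that vanish on $E$. By the Hahn–Banach theorem, it equals $\mathbf 1^{\mathsf T}D\mathbf 1$ for some $D$ in the dual unit ball that annihilates those matrices. Such a $D$ is supported on $E$. The dual unit ball of a sum of two norms is the sum of their dual unit balls. $\square$

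**Lemma 5.** *Let $D=D'+D''$ be supported on the edges, where $D',D''$ are symmetric, $\|D'\|_F\le1$, $\|D''\|\le1$ and $\mathbf 1^{\mathsf T}D\mathbf 1\ge0$. Let $P_0,P_1,P_2$ be the centred Gaussian laws under which coordinate $j$ has covariance $\mathrm{Id}$, $\mathrm{Id}+D/8$ and $\mathrm{Id}+D''/8$, respectively, and the other coordinates are independent and standard.*

*Suppose that the laws of an algorithm's output under $P_0$ and $P_2$ are within $1/(8\sqrt2)$ in total variation. Then its maximal risk over $\mathcal G$ is at least $\mathbf 1^{\mathsf T}D\mathbf 1/(27n)$.*

*Proof.* Since $\|D\|\le2$, both $P_0$ and $P_1$ belong to $\mathcal G$. The law $P_2$ need not belong to it. The values of $n\sigma_j^2$ under $P_0$ and $P_1$ are $1$ and $1+\delta$, where $\delta=\mathbf 1^{\mathsf T}D\mathbf 1/(8n)\le1/4$.

Let $x_k$ be the eigenvalues of $(\mathrm{Id}+D''/8)^{-1/2}(D'/8)(\mathrm{Id}+D''/8)^{-1/2}$. Then $\sum x_k^2\le1/49$, and so
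$$
\mathrm{KL}(P_1\|P_2)=\tfrac12\sum_k\{x_k-\log(1+x_k)\}\le1/98 .
$$
By Pinsker's inequality, the output laws under $P_0$ and $P_1$ are within $1/14+1/(8\sqrt2)<1/4$. For any output, the two losses add up to at least $\delta/(1+\delta)\ge4\delta/5$. The larger of the two risks is therefore at least $\frac12\cdot\frac34\cdot\frac45\,\delta\ge\mathbf 1^{\mathsf T}D\mathbf 1/(27n)$. $\square$

**Proof of Theorem 2.** *Lower bound.* Put $B=M/p$, and let $E$ be the edge set, without the diagonal. Take $D=D'+D''$ from Lemma 4. For an order $\pi$, cut these three matrices between the first $\lfloor n/2\rfloor$ records and the rest. Change all three signs if necessary, to obtain $D_\pi=D_\pi'+D_\pi''$ with $\mathbf 1^{\mathsf T}D_\pi\mathbf 1\ge0$.

A uniformly random order separates every pair with the same probability, which is at least $1/2$. The average of $\mathbf 1^{\mathsf T}D_\pi\mathbf 1$ over the orders is thus at least $\nu(E,B)/2$.

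Fix $\pi$ and an algorithm. Let $Q$ be its state at the cut. Let $X_j$ and $X_j'$ be the $j$th coordinates of the records before and after the cut. All information quantities below are conditional on the random string. The records before the cut have the same law under all the distributions considered, and $X_1,\dots,X_p$ are independent. Hence
$$
\sum_j\mathcal I(Q;X_j)\le\mathcal I(Q;X_1,\dots,X_p)\le M\log2 .
$$
Choose $j$ with $\mathcal I(Q;X_j)\le B$, and form $P_0$ and $P_2$ from $D_\pi$ in this coordinate.

Given the string, the output depends only on $Q$, $X_j'$ and the other coordinates after the cut. The latter are independent of $(Q,X_j')$ and have the same law under $P_0$ and $P_2$. The law of $(Q,X_j')$ under $P_0$ is the product of its marginals under $P_2$. By Proposition 1(iii), the divergence between the output laws is therefore at most
$$
\mathcal I_{P_2}(Q;X_j')\le\frac{\mathcal I(Q;X_j)}{64B}\le\frac1{64}.
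$$
Pinsker's inequality and Lemma 5 give $\mathcal R_\pi\ge\mathbf 1^{\mathsf T}D_\pi\mathbf 1/(27n)$. The average risk is thus at least $\nu(E,B)/(54n)$.

It remains to restore the diagonal constraint. We may assume $f>0$. Let $K$ attain $\nu(E,B)$. Replacing its diagonal by ones shows that
$$
n\rho(\Gamma,B)\le2\nu(E,B)+\sqrt n+n/\sqrt B .
$$
A family of disjoint edges covering $fn$ records gives $\|K\|_F\ge\sqrt{fn}$. Testing $K$ against the adjacency matrix of this family gives $\|K\|_*\ge fn$. Hence $\sqrt n+n/\sqrt B\le\nu(E,B)/f$, and so $\nu(E,B)\ge fn\rho(\Gamma,B)/3$. This proves the lower bound.

*Upper bound.* It suffices to consider integers $B\le n$, because $\nu(E,n)\le2\nu(E,B)$ for every $E$ and every $B>n$. Use the replicates (7), with $K^\pm$ the positive and negative parts of a minimizer of (1) and $U^\pm=(K^\pm)^{1/2}$. By the Gaussian case of (A.8), the risk in each coordinate is at most $10\rho(\Gamma,B)$. The algorithm stores $\sum Z_i$ and the sums $\sum\xi_i^{\pm,b}Z_i$, which makes $(2B+1)p$ numbers.

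To count bits, note that $\mathbf 1\mathbf 1^{\mathsf T}$ is feasible, so $\|K\|_F\le2n$ and $|\xi_i^{\pm,b}|\le2n$. Clip the data to $[-n^2,n^2]$. This alters a given coordinate sequence with probability $O(n^{-3})$. Round every increment to a multiple of $n^{-C}$, with $C$ a large absolute constant. Each stored number then takes $O(\ell)$ bits, and the output changes by at most $n^{-2}$. Since $\sigma_j^2\ge1/(2n)$, the added risk is $O(1/n)$, which is $O(\rho)$. Taking $B$ of order $\min\{n,M/(p\ell)\}$ completes the proof. $\square$

**Proof of Theorem 3.** If $\Gamma$ has no edges, then $\sigma^2=1/n$ is known and all three quantities are zero. Otherwise $\rho_\pi\ge1/n$. Note that each pair of distinct records is split by exactly one interval.

*Lower bound.* Put $B=M\ell^3$. Apply Lemma 4 to each $E_I$, and cut between the halves of $I$ to obtain $D_I=D_I'+D_I''$. Let $w_I=\nu(E_I,B)/\{n\rho_\pi(\Gamma,B)\}$, so that $\sum w_I^2=1$. Define
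$$
D'=\sum_Iw_ID_I',\qquad G_k=\sum_{I\text{ on level }k}w_ID_I'',\qquad D''=\sum_{k=1}^{\ell}G_k .
$$
The $D_I'$ have disjoint supports, so $\|D'\|_F\le1$. Each $G_k$ is block diagonal with $\|G_k\|\le B^{-1/2}$, so $\|D''\|\le1$. The matrix $D=D'+D''$ is supported on the edges, and $\mathbf 1^{\mathsf T}D\mathbf 1=n\rho_\pi(\Gamma,B)$. By Lemma 5, it remains to compare the outputs under $P_0$ and $P_2$.

We split the Gaussian vector into independent summands, a device familiar from pseudorandomness (see Raz and Tal, 2019). Under $P_2$, the data have the law of $\ell^{-1/2}\sum_kV_k$, where the $V_k\sim\mathcal N(0,\mathrm{Id}+\ell G_k/8)$ are independent. Replace the $V_k$ by standard Gaussian vectors one at a time. At the end we have $P_0$.

At the $k$th replacement, condition on the other summands and on the random string. What remains is an $M$-bit one-pass algorithm with input $V_k$. Under both laws, the intervals on level $k$ are mutually independent, and any records outside them are independent standard variables. Inside $I$, both halves are standard, and their cross-covariance has norm at most $\ell w_I/(8\sqrt B)$.

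Fix the state at the start of $I$. The argument used for Theorem 2 bounds the divergence between the two laws of the state at the end of $I$ by
$$
\frac{\ell^2w_I^2M}{64B}=\frac{w_I^2}{64\ell}.
$$
By the chain rule these bounds add over the intervals of the level. Pinsker's inequality and the Cauchy–Schwarz inequality now bound the total variation, over all $\ell$ replacements, by
$$
\sum_{k=1}^{\ell}\Big(\frac1{128\ell}\sum_{I\text{ on level }k}w_I^2\Big)^{1/2}\le\frac1{8\sqrt2}.
$$
Lemma 5 gives the lower bound.

*Upper bound.* For each $I$, let $K_I$ attain $\nu(E_I,B)$. We may take it to be cut between the halves of $I$. Then $K=\sum K_I$ equals one on the edges and zero on the diagonal, and $\|K\|_F^2=\sum\|K_I\|_F^2$.

Compute (4) with the replicates (7) for the positive and negative parts of each $K_I$, using independent signs. Add the results, and add the known diagonal contribution $1/n$. With $Y=Z-\theta_0\mathbf 1$, the resulting estimate has conditional mean $n^{-1}+n^{-2}Y^{\mathsf T}HKHY$. As in the proof of Theorem 1, this is within $5\|\Sigma\|\|K\|_F/n^2$ of $\sigma^2$ in $L^1$. The expected conditional variance is at most
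$$
\frac2{Bn^4}\sum_I\mathbb E\{Y^{\mathsf T}H(K_I^++K_I^-)HY\}^2\le\frac{6\|\Sigma\|^2}{Bn^4}\sum_I\|K_I\|_*^2 .
$$
Since $\|\Sigma\|\le2n\sigma^2$, the risk is at most $C\rho_\pi(\Gamma,B)$.

The multipliers for $I$ vanish outside $I$, and at most $\ell$ intervals are open at any time. The contribution of a finished interval is a quadratic polynomial in the final mean $\bar Z$, so it can be added to three running coefficients. Thus $O(B\ell)$ numbers are stored. Clipping and rounding as in Theorem 2 reduces them to $O(B\ell^2)$ bits, at an added risk of $O(1/n)$. $\square$

## References

Alon, N., Matias, Y. and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. System Sci.* 58.

Andoni, A., Krauthgamer, R. and Razenshteyn, I. (2018). Sketching and embedding are equivalent for norms. *SIAM J. Comput.* 47.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

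Bakshy, E. and Eckles, D. (2013). Uncertainty in online experiments with dependent data: an evaluation of bootstrap methods. arXiv:1304.7406.

Butyrin, B., Moulines, E., Naumov, A. and Samsonov, S. (2026). Sharp Gaussian approximation for Polyak–Ruppert averaged linear stochastic approximation. arXiv:2611.15442.

Cameron, A. C., Gelbach, J. B. and Miller, D. L. (2011). Robust inference with multiway clustering. *J. Bus. Econom. Statist.* 29.

Chen, X., Lee, J. D., Tong, X. T. and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. *Ann. Statist.* 48.

Chou, W. (2021). Randomized controlled trials without data retention. arXiv:2102.03316.

Conley, T. G. (1999). GMM estimation with cross sectional dependence. *J. Econometrics* 92.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Fang, Y., Xu, J. and Yang, L. (2017). On scalable inference with stochastic gradient descent. arXiv:1707.00192.

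Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *Proc. STOC*.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* 24.

Kojevnikov, D., Marmer, V. and Song, K. (2021). Limit theorems for network dependent random variables. *J. Econometrics* 222.

Lee, S., Liao, Y., Seo, M. H. and Shin, Y. (2022). Fast and robust online inference with stochastic gradient descent via random scaling. *Proc. AAAI*.

Li, Y., Nguyen, H. L. and Woodruff, D. P. (2014). Turnstile streaming algorithms might as well be linear sketches. *Proc. STOC*.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* 73.

Liu, R., Chen, X. and Shang, Z. (2023). Statistical inference with stochastic gradient methods under $\phi$-mixing data. arXiv:2302.12717.

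McCullagh, P. (2000). Resampling and exchangeable arrays. *Bernoulli* 6.

Owen, A. B. and Eckles, D. (2012). Bootstrapping data arrays of arbitrary order. *Ann. Appl. Statist.* 6.

Politis, D. N. and Romano, J. P. (1995). Bias-corrected nonparametric spectral estimation. *J. Time Series Anal.* 16.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.

Ramprasad, P., Li, Y., Yang, Z., Wang, Z., Sun, W. W. and Cheng, G. (2023). Online bootstrap inference for policy evaluation in reinforcement learning. *J. Amer. Statist. Assoc.* 118.

Raz, R. and Tal, A. (2019). Oracle separation of BQP and PH. *Proc. STOC*.

Ross, N. (2011). Fundamentals of Stein's method. *Probab. Surveys* 8.

Shao, X. (2010). The dependent wild bootstrap. *J. Amer. Statist. Assoc.* 105.

Sheshukova, M., Samsonov, S., Belomestny, D., Moulines, E., Shao, Q.-M., Zhang, Z.-S. and Naumov, A. (2025). Gaussian approximation and multiplier bootstrap for stochastic gradient descent. arXiv:2502.06719.

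Zhu, W., Chen, X. and Wu, W. B. (2023). Online covariance matrix estimation in stochastic gradient descent. *J. Amer. Statist. Assoc.* 118.
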